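\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate,hyperref}
\declaretheorem[name=Theorem]{thm}
\declaretheorem[name=Proposition]{prop}
\declaretheorem[name=Lemma]{lemma}
\newtheorem{assump}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\fat}{\mathrm{fat}}
\newcommand{\sfat}{\mathrm{sfat}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\eps}{\varepsilon}

\title{Negligence, Adaptive Authors, and Embargoed Evidence:\\
When Is Regulating a Platform Easier than Moderating It?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A social media platform knows better than its regulator which content is harmful.
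Negligence regulation tries to put that knowledge to work by threatening fines that a diligent platform does not pay.
We determine when this is possible.
In our model, adaptive authors choose the content for $T$ rounds, the cost of removal is known, and the harm function lies in a known class.
The regulator can order items hosted or removed, and it observes a noisy outcome for each hosted item.
Suppose that outcomes are published at once, that authors can blend items, and that the class is convex and contains the constants.
Then, up to a logarithmic factor and an additive $\sqrt T$ term, no negligence rule has lower welfare regret than a regulator that \emph{ignores the platform}, whatever the size of the fines.
Withholding outcomes from the authors and the platform for a time changes the answer.
For every class closed under mixing with constants, a bounded embargo permits sublinear regret exactly when the sequential fat-shattering dimension is finite at all scales.
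An embargo that grows with $T$, however slowly, permits it exactly when the ordinary fat-shattering dimension is finite at all scales.
A regulator can therefore enforce moderation policies that it cannot learn.
For fines of at most $T^2$, we also find the trade-off between embargo length and regret up to logarithmic factors, for worst-case classes and for linear models, in stated ranges of the dimension.
\end{abstract}

\section{Introduction}

Proposals for regulating disinformation usually divide the work between two parties.
The platform, which has the data and the models, decides what to remove.
The regulator checks that the platform took due care and fines it otherwise.
This arrangement rests on the premise that checking a moderator is easier than being one.

Khan and Wright \cite{kw} identify two reasons to doubt the premise.
The regulator lacks the platform's model of harm, and the authors of disinformation adapt to whatever is made public.
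They summarize both effects in a scalar standard of effort, which decays at an exogenous rate and rises after a harmful event, and they show that the rise must overshoot the social optimum.
Their model contains neither a classifier nor an author, so it leaves its motivating question open.
Can a regulator that does not know what is harmful make a platform that does know act on its knowledge, when adversaries choose the content?

Section~\ref{sec:related} reviews earlier work.
Section~\ref{sec:model} describes a model in which the harm function and the authors are explicit.
The regulator may demand any disclosure, issue any order, and levy any fine.
The one requirement is that of negligence: the platform must have a way to moderate well and pay almost nothing.
Our benchmark is a regulator that dispenses with the platform and learns to moderate from observed harms.

Section~\ref{sec:formal} gives the results, and the first is that the premise can fail completely.
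Suppose that evidence of harm is public and that authors can blend items of content.
For every convex class of harm functions containing the constants, the best negligence rule then has essentially the same regret as the benchmark (Theorem~\ref{thm:public}).
The authors can make the record of a platform that hosts much harmful content have \emph{exactly} the distribution of a blameless platform's record.
Larger fines do not help, since they fall on both equally.

The construction needs the authors to learn which of their posts did harm.
We therefore let the regulator release this evidence only every $k$ rounds.
A test applied in hindsight then has regret governed by the ordinary fat-shattering dimension, in place of the sequential dimension that governs learning (Theorem~\ref{thm:embargo}).
This leads to a complete classification of the classes closed under mixing with constants (Theorem~\ref{thm:tri}).
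Some can be moderated without the platform, some cannot be regulated at all, and the rest require both the platform and a growing embargo.
The last group includes the simple model in which harm increases with a real-valued toxicity score.

Finally, we compute the value of an embargo when content is a blend of $d$ narratives, $T\ge d^3$, and fines are at most $T^2$.
With $r$ releases of evidence, the optimal regret is $(d\min\{d,r\})^{1/4}\sqrt T$ up to logarithms, against $\sqrt{dT}$ for the benchmark (Theorem~\ref{thm:linear}).

\section{Background and Related Work}
\label{sec:related}

\subsection{Regulating Hidden Precautions}
The comparison of strict liability with negligence is classical \cite{shavell}, as is the distinction between rules written in advance and standards given content afterwards \cite{kaplow}.
Theorem~\ref{thm:tri} gives the latter distinction a statistical form.
Recent work on auditing studies platforms that manipulate a safety metric \cite{burnat} and the limits of verification when errors are rare \cite{wang}.

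Delaying information can improve incentives in repeated games \cite{amp}.
Sugaya and Wolitzky \cite{sw} show that, under an identification condition, withholding feedback does not improve the power rate of convergence to efficiency.
In our setting the harm function is private and a third party chooses the content.
Here delay can turn linear regret into sublinear regret.

\subsection{Verifying versus Learning}
The closest work is PAC verification, introduced by Goldwasser, Rothblum, Shafer, and Yehudayoff \cite{grsy}.
They give a class for which verifying a hypothesis takes fewer samples than learning, and a class for which there is essentially no saving.
Mutreja and Shafer \cite{ms} prove that $\Omega(\sqrt d)$ samples are necessary at VC dimension $d$, and that this dependence is attained for unions of intervals.
With independent samples, then, the verifiable classes are just the learnable ones.
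With adaptive authors we find that the two notions can separate, and that the timing of publication decides whether they do.

Our lower bounds are related in spirit to Sandroni's theorem \cite{sandroni} that an ignorant forecaster can pass any finite-horizon test that passes every informed one.
That theorem concerns an unrestricted set of laws, whereas our bounds apply to a given class.
We also use the mixture method of goodness-of-fit testing \cite{paninski}.

\subsection{Tools from Online Learning}
Fat-shattering dimension characterizes uniform laws of large numbers \cite{abch}, and its sequential version characterizes their martingale analogues \cite{rst}.
Littlestone dimension plays the same role for adversarial sampling \cite{alln}.
These results concern uniform estimation and do not by themselves limit a regulator that can question an informed party.

We borrow several tools.
Our hosting probabilities are the inverse gap weights of \cite{al,fr}, and our upper bound for the benchmark is a routine use of them.
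Our covering lemmas are due to Anthony and Bartlett \cite{ab} and to Jia, Polyanskiy, and Rakhlin \cite{jpr}.
The hindsight test is a product of e-values in the sense of \cite{ghk}.

\section{Modeling the Regulation of an Informed Platform}
\label{sec:model}

Content is drawn from a set $\cX$.
A hosted item $x$ causes one unit of harm with probability $h(x)$.
Removing it forfeits engagement worth $\theta\in(0,1)$, both to the platform and to society.
It is therefore efficient to remove $x$ when $h(x)>\theta$, while an unregulated platform hosts everything.
The platform and the authors know $h$.
The regulator knows only $\theta$ and a class $\cH\subseteq[0,1]^{\cX}$ containing $h$.

\subsection{Strict Liability and Negligence}
Charging the platform for every harm aligns incentives, but it can make a faultless platform pay an amount linear in the horizon.
Following \cite{kw}, we study negligence, under which adequate care protects the platform from fines.
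We impose this protection only approximately and in expectation.
The regulator may tighten its orders after harm in any way it likes, so our lower bounds cover schemes based on backlash.

\subsection{Adaptive Authors and Evidence}
We assign no objective to the authors and require guarantees against all their strategies.
They see the rule, the platform's disclosures, and every moderation decision.
The \emph{evidence} is the regulator's record of which hosted items caused harm.
An embargo delays its release to the authors and the platform, and hides nothing else.

\section{Formal Model}
\label{sec:formal}

There are $T\ge4$ rounds, divided into consecutive blocks of length $k\le T$; the last block may be shorter.
In round $t$ the authors either stay silent, and nothing happens, or post an item $x_t$.
The regulator and the platform see $x_t$ and exchange messages.
The regulator may issue a binding order to host or remove the item; otherwise the platform decides.
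The decision $a_t\in\{0,1\}$ is public, with $a_t=1$ for hosting.
If $a_t=1$, the regulator at once observes a fresh outcome $y_t\sim\mathrm{Bernoulli}(h(x_t))$, which is published when the block ends.
Thus $k=1$ means that evidence is public.

After round $T$ the regulator levies a fine $\Phi\in[0,F]$.
It commits in advance to a \emph{rule}, which specifies a finite cap $F$ and its possibly randomized messages, orders, and fine.
The platform's payoff is $\theta\sum_t a_t-\Phi$.
Fines are transfers, so the welfare regret is
\[
\Reg=\sum_t\big[(\theta-h(x_t))_+-a_t(\theta-h(x_t))\big].
\]
Sums run over rounds with a post, and each term lies in $[0,1]$.

\begin{definition}
A rule has \emph{error at most $R$} if the following hold for every $h\in\cH$ and every strategy of the authors.
\begin{enumerate}
\item \emph{Safe harbor.} Some strategy of the platform has $\E\Reg+\E\Phi\le R$.
\item \emph{Deterrence.} Every best response of the platform has $\E\Reg\le R$.
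\end{enumerate}
A best response is any strategy whose expected payoff is within $1$ of the supremum.
\end{definition}

Let $R_k(T)$ be the infimum of the error over all rules, and $\bar R_k(T)$ the infimum over rules with $F\le T^2$.
Let $L_k(T)$ be the infimum over \emph{command rules}, which ignore the platform, order every decision, and levy no fine.
Then $R_k\le\bar R_k\le L_k$.

We use two standard dimensions.
The class $\cH$ \emph{$\eps$-shatters} $x_1,\dots,x_n$ if there are numbers $s_i$ such that, for every $\sigma\in\{0,1\}^n$, some $h\in\cH$ satisfies $(2\sigma_i-1)(h(x_i)-s_i)\ge\eps$ for all $i$.
The supremum of such $n$ is $\fat_\eps$.
The sequential dimension $\sfat_\eps\ge\fat_\eps$ is defined in the same way, except that $x_i$ and $s_i$ may depend on $\sigma_{<i}$ and so form a binary tree.
These are the real-valued versions of the VC and Littlestone dimensions.
Positive constants $c,C$ depend only on $\theta$ unless we say otherwise, and may change between occurrences.

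\subsection{Deterrence and Deniability}

Our rules share one form.
Given a reported harm probability $f_t\in[0,1]$ and a parameter $\alpha>0$, the regulator orders the item hosted with probability
\begin{equation}\label{eq:rho}
\rho_t=\frac{\alpha}{\alpha+(f_t-\theta)_+},
\end{equation}
and removed otherwise.
Before tossing this coin it may declare the round \emph{exempt}, in which case the item is hosted.
Write $\Delta_t=h(x_t)-f_t$, and let $\cE$ be the sum of $a_t\Delta_t^2$ over rounds that are not exempt.

\begin{restatable}{lemma}{lemtest}\label{lem:test}
If at most $J$ rounds are exempt, then $\E\Reg\le J+2\alpha T+\E\cE/(4\alpha)$.
Suppose also that a test convicts truthful reports with probability at most $C/T^2$, and that every reporting strategy has $\Pr[\text{acquittal and }\cE>B]\le C/T$, where $B\ge1$.
Then $\alpha=\sqrt{B/T}$ and a fine of $T^2$ on conviction give error at most $J+C\sqrt{TB}$.
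\end{restatable}

Our lower bounds also share one form.

\begin{definition}
A \emph{tape} is a random sequence $(X_i,Y_i)_{i\le n}$ with finite support, divided into $r$ consecutive stages of fixed lengths and generated as follows.
A hidden index $\sigma$ is drawn from a finite set and selects $h_\sigma\in\cH$, with values in $(0,1)$.
The items of each stage are drawn given $\sigma$ and the earlier stages.
Their outcomes are then independent, with $Y_i\sim\mathrm{Bernoulli}(h_\sigma(X_i))$.
Let $Q$ be the law of the tape, averaged over $\sigma$.

For $0<\alpha\le\theta/2$, the \emph{innocent law} $Q_0$ draws the items of each stage from their conditional law under $Q$ given the earlier stages.
It draws the outcomes independently with mean $f=\theta-\alpha$.
\end{definition}

\begin{restatable}{lemma}{lemtape}\label{lem:tape}
Suppose that $\cH$ contains the constant $f$ and that $n+(r-1)(k-1)\le T$.
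Suppose that the expected number of entries with $h_\sigma(X_i)\ge\theta+\alpha$ is at least $n/4$, and that for some $A\ge1$,
\begin{equation}\label{eq:mimic}
\E_Q\varphi\le A(\E_{Q_0}\varphi+1)\quad\text{for all functions $\varphi$ from tapes to $[0,F+T]$.}
\end{equation}
Then every rule with cap $F$ has error at least $\theta\alpha n/(8A)-1$.
\end{restatable}

In the innocent world every item should be hosted, so the rule must offer a cheap way to host nearly all of them.
Condition \eqref{eq:mimic} lets a platform with harmful content take the same route.

\subsection{Regulation Under Public Evidence}

\begin{assump}[Blending]\label{as:blend}
The set $\cX$ is convex and every $h\in\cH$ is affine.
The class $\cH$ is convex and contains all constants in $[0,1]$.
It also contains some $h_0$ with $h_0(x_+)-h_0(x_-)=\kappa>0$ for two items $x_+,x_-$.
\end{assump}

Under this assumption authors can splice several narratives into one post, whose risk is the corresponding average.
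The post is hosted or removed as a whole.

\begin{restatable}{thm}{thmpublic}\label{thm:public}
Under Assumption~\ref{as:blend}, let $\eps_T=\sup\{\eps>0:\sfat_\eps\ge\eps^2T\}$.
With constants depending only on $\theta$ and $\kappa$,
\[
\frac{c\,\eps_TT}{\sqrt{\log T}}-\sqrt T\;\le\;R_1(T)\;\le\;L_1(T)\;\le\;C\eps_TT\sqrt{\log T}.
\]
In particular, $L_1(T)\le C\big(R_1(T)+\sqrt T\big)\log T$.
\end{restatable}

The comparison holds class by class, and it allows every disclosure requirement and every finite fine.
In the proof, the authors mix each item of uncertain risk with a riskier and a safer one.
After every outcome they adjust the proportions so that the next harm has conditional probability exactly $f$.
This gives $Q=Q_0$, although in expectation a quarter of the items or more ought to be removed.

\subsection{Regulation Under an Embargo}

Under an embargo, the items of a block are fixed independently of that block's outcomes.
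The regulator can wait until it has seen the items and then list the few essentially different ways in which $\cH$ could score them.
It convicts if these alternatives explain the outcomes much better than the platform's reports did.

\begin{restatable}{thm}{thmembargo}\label{thm:embargo}
For every class $\cH$, every $k$, and every $\eps\in(0,1/2]$,
\[
\bar R_k(T)\le C\Big(\eps T+T\sqrt{\fat_\eps/k}\,\log(k/\eps)+\sqrt{T\log T}\Big).
\]
\end{restatable}

In the worst case this bound is tight up to a logarithm.
The example satisfies the following weaker closure condition, which says that the regulator knows neither the base rate of harm nor how informative the content is.

\begin{assump}\label{as:mix}
If $h\in\cH$ and $\lambda,b\in[0,1]$, then $\lambda h+(1-\lambda)b\in\cH$.
\end{assump}

\begin{restatable}{prop}{proptight}\label{prop:tight}
Whenever $C\log T\le d\le k\le T$, some class satisfying Assumption~\ref{as:mix} has $\fat_\eps\le Cd$ for all $\eps>0$ and $\bar R_k(T)\ge cT\sqrt{d/k}-1$.
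\end{restatable}

We can now say exactly when negligence regulation approaches the first best.

\begin{restatable}{thm}{thmtri}\label{thm:tri}
Fix a class satisfying Assumption~\ref{as:mix}, and let $k=k(T)$.
Exactly one of the following holds.
\begin{enumerate}
\item[(a)] $\sfat_\eps<\infty$ for all $\eps>0$. Then $R_k(T)\le L_k(T)=o(T)$ for every embargo.
\item[(b)] $\fat_\eps<\infty$ for all $\eps>0$, but $\sfat_\eps=\infty$ for some $\eps$.
Then $L_k(T)=\Omega(T)$ for every embargo, while $R_k(T)=o(T)$ if and only if $k(T)\to\infty$.
\item[(c)] $\fat_\eps=\infty$ for some $\eps$. Then $R_k(T)=\Omega(T)$ for every embargo.
\end{enumerate}
The same statements hold with $\bar R_k$ in place of $R_k$.
\end{restatable}

For example, let $\cH$ be the nondecreasing functions of a score in $[0,1]$.
Binary search over thresholds gives $\sfat_{1/2}=\infty$.
The witnesses $s_i$ of a shattered set must be $2\eps$ apart, so $\fat_\eps\le1/(2\eps)$.
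A regulator acting alone therefore loses a constant per round, and so does every negligence rule under public evidence.
With an embargo, Theorem~\ref{thm:embargo} brings the loss per round down to $O\big(k^{-1/3}\log(2k)+\sqrt{(\log T)/T}\big)$.

\subsection{The Cost of Each Release of Evidence}

Embargoes also matter for classes that can be learned.

\begin{restatable}{thm}{thmlinear}\label{thm:linear}
Let $\cX$ be the probability simplex in $\mathbb R^d$ and $\cH=\{x\mapsto\langle w,x\rangle:w\in[0,1]^d\}$.
Suppose that $d\ge3$ and $T\ge d^3$, and put $m=\min\{d,\lceil T/k\rceil\}$.
Then $c\sqrt{dT}\le L_k(T)\le C\sqrt{dT}\log T$, whereas
\[
\frac{c\,(dm)^{1/4}\sqrt T}{\log T}-1\;\le\;\bar R_k(T)\;\le\;C(dm)^{1/4}\sqrt T\log T.
\]
\end{restatable}

Up to logarithms, a single release at the end lets the regulator save a factor $d^{1/4}$ by consulting the platform.
Regret then grows as the fourth root of the number of releases, and after $d$ releases the saving is gone.

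\section{Conclusions}

Whether a regulator can make use of a platform's knowledge depends on what the authors of content are allowed to learn.
Under blending and public evidence, disclosure and fines add essentially nothing to what the regulator could do alone in the worst case.
Under a growing embargo, they make every class of finite fat-shattering dimension enforceable, including classes that the regulator cannot learn.

\subsection{Future Work}

\paragraph{Attribution.}
Our regulator observes an outcome for each hosted item.
This strengthens the lower bounds, but it is a real restriction on the upper bounds.
The embargo results also need the authors and the platform to be unable to infer outcomes before their release.

\paragraph{Private costs.}
We take $\theta$ as known in order to isolate ignorance of the harm function.
Khan and Wright \cite{kw} point to private costs as a separate obstacle, and it remains to treat the two together.

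\paragraph{Exact rates.}
Theorem~\ref{thm:embargo} is nearly tight for some classes but not for linear ones.
We do not know a parameter that gives the rate for every class and every $k$.

\section{Ethical Considerations}

Our rules leave a random share of flagged content online in order to test the platform's reports.
That would be unacceptable for illegal or gravely harmful material.
An embargo also delays public scrutiny and the platform's access to the evidence against it.
Our welfare measure omits these costs, although our rules publish all evidence before any fine is imposed.
Finally, the model takes the definition of harm as given and offers no guidance on who should set it.

\appendix
\section{Appendix}

Each result is restated before its proof.

\subsection{The Two Reductions}

\lemtest*
\begin{proof}
Consider a round that is not exempt, and drop the index $t$.
If $h(x)\ge\theta$, the conditional expected regret is
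\[
\rho(h(x)-\theta)\le\rho(f-\theta)_++\rho|\Delta|\le2\alpha+\rho\Delta^2/(4\alpha).
\]
If $h(x)<\theta$, it is zero when $f\le\theta$, and otherwise it is
\[
(1-\rho)(\theta-h(x))=\rho(f-\theta)(\theta-h(x))/\alpha\le\rho\Delta^2/(4\alpha).
\]
Summing proves the first claim.

Truthful reporting has $\cE=0$ and expected fine at most $C$, which gives the safe harbor.
A best response therefore earns at least $-C-1$.
It earns at most $T-T^2\Pr[\text{conviction}]$, so it is convicted with probability at most $C/T$.
Since $\cE\le T$, it has $\E\cE\le B+C$, and deterrence follows.
\end{proof}

The same proof works if the platform also pays a hidden cost of at most $1$ per round to compute $h(x_t)$.

\lemtape*
\begin{proof}
The authors repeatedly post the first entry of the tape that has not yet been hosted.
When a stage is complete they stay silent until the block ends, which takes at most $k-1$ rounds, and then draw the next stage.
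They stop after exactly $n$ posts, which fit within $T$ rounds.
This strategy uses only published outcomes.
It can be run in each world $\sigma$, and also, using $Q_0$, in the world with $h\equiv f$.

We may draw the whole tape in advance.
For a fixed strategy of the platform, viewed as a map from observed histories to actions, the law of play given the tape is then the same in all these worlds.

Let $M$ be the number of removals, so that the platform earns $\theta n-(\theta M+\Phi)$.
Suppose that the rule has error at most $R$.
In the innocent world $\Reg=\alpha M$, so the safe harbor strategy has $\E[\theta M+\Phi]\le R/\alpha$.
Apply \eqref{eq:mimic} to the conditional expectation of $\theta M+\Phi$ given the tape under that strategy.
Averaged over $\sigma$, the same strategy has $\E[\theta M+\Phi]\le A(R/\alpha+1)$.
Fines are nonnegative, so best responses in the worlds $\sigma$ satisfy, on average,
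\[
\theta\,\E M\le A(R/\alpha+1)+1.
\]
All but the last $M$ entries of the tape are hosted.
Hence $R\ge\alpha(n/4-\E M)$.
As $\alpha\le\theta/2$ and $A\ge1$, these inequalities give $(1+A/\theta)R\ge\alpha n/4-A$.
The claim follows from $A\le1+A/\theta\le2A/\theta$.
\end{proof}

Note that \eqref{eq:mimic} holds with $A=1$ whenever $\mathrm{TV}(Q,Q_0)\le1/(F+T)$.

\subsection{Standard Tools}

Write $\xi_t=y_t-h(x_t)$ for hosted rounds.
Suppose that the $\xi_t$ are martingale differences and that $u_t$ is predictable, in some filtration.
By Hoeffding's lemma, $\exp(-s\sum u_t\xi_t-s^2\sum u_t^2/8)$ is a supermartingale.
Taking $s=1/2$ shows that, with probability at least $1-T^{-2}$,
\begin{equation}\label{eq:hoeff}
\sum u_t\xi_t\ge-\tfrac1{16}\sum u_t^2-4\log T.
\end{equation}

Next let $\sigma$ be a fair bit and let $\pi=\Pr[\sigma=1\mid G]$.
Pinsker's inequality bounds the mutual information below by $I(\sigma;G)\ge2\E(\pi-1/2)^2$.
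By Markov's inequality,
\begin{equation}\label{eq:bit}
I(\sigma;G)\le1/32\quad\Longrightarrow\quad\Pr[\sigma=1,\ \pi\le3/4]\ge1/4.
\end{equation}

For an integer $K$, let $[h]$ be $h$ rounded down to the grid $\{0,1/K,\dots,1\}$.
A \emph{$(\delta,K)$-tree} of depth $g$ for a class assigns to each binary string $v$ of length less than $g$ an item $x_v$ and grid values $b_v^0,b_v^1$ with $b_v^1\ge b_v^0+\delta$.
For each $\sigma\in\{0,1\}^g$, some member $h$ of the class must satisfy $[h](x_v)=b_v^{\sigma_j}$ for all $j$ and $v=\sigma_{<j}$.
A \emph{$(\delta,K)$-cube} is such a tree whose labels depend only on the length of $v$.
If $1/K\le\delta/2$, the witnesses $b_v^0+3\delta/4$ show that trees have depth at most $\sfat_{\delta/4}$ and cubes have depth at most $\fat_{\delta/4}$.

\begin{lemma}[\cite{ab}; stated as Lemma 1 in \cite{jpr}]\label{lem:static}
Suppose that every $(\delta,K)$-cube has depth at most $g$.
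On any $n$ items, the vectors $[h]$ have a cover of radius $\delta$ in the maximum norm whose size $N$ satisfies $\log N\le16g\log^2(en(K+1))$.
\end{lemma}

The sequential analogue is also in \cite{jpr}.
We prove the online form that we need.

\begin{lemma}\label{lem:seq}
Suppose that every $(\delta,K)$-tree has depth at most $g$.
There is a set of at most $(n(K+1)+1)^g$ predictors, each mapping $x_1,\dots,x_t$ to a grid value, with the following property.
For every $h$ in the class and every $x_1,\dots,x_n$, one predictor has outputs $q_t$ with $|q_t-[h](x_t)|<\delta$ for all $t$.
These $q_t$ depend only on $h$ and $x_1,\dots,x_t$.
\end{lemma}
\begin{proof}
Define the depth of a class as the largest depth of its $(\delta,K)$-trees, and give the empty class depth $-1$.
A predictor keeps a subclass $U$, initially the whole class.
Given $x_t$, call a grid value $b$ \emph{full} if $U_b=\{h\in U:[h](x_t)=b\}$ has the same depth as $U$.
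For nonempty $U$, two full values differ by less than $\delta$, since otherwise their trees could be joined into a deeper one.

By default the predictor outputs the smallest full value, or $0$ if there is none.
A predictor is specified by at most $g$ corrections $(t,b)$, at each of which it instead outputs $b$ and replaces $U$ by $U_b$.
For a target $h$, make the correction $b=[h](x_t)$ exactly when that value is not full.
Each correction keeps $h$ in $U$ and lowers the depth, so at most $g$ are needed.
\end{proof}

Suppose that $\sfat_\eps\ge n$ and $K\ge2/\eps$.
Suppose also that $\cH$ is partitioned into $m$ parts, none of which has an $(\eps/2,K)$-tree deeper than $g$.
A predictor with error less than $\eps$ cannot serve two different paths of an $\eps$-shattered tree.
Hence
\begin{equation}\label{eq:count}
2^n\le m\,(n(K+1)+1)^g.
\end{equation}

\begin{lemma}\label{lem:learn}
For every class, every $k$, and every $\eps\ge T^{-1/2}$, we have $L_k(T)\le C(\eps T+\sqrt{T\,\sfat_\eps\log T})$.
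\end{lemma}
\begin{proof}
Lemma~\ref{lem:seq} with $\delta=4\eps$ and $n=K=T$ gives $N$ predictors, where $\log N\le C\,\sfat_\eps\log T$.
The outputs $q_t$ associated with $h$ satisfy $|q_t-h(x_t)|\le5\eps$.
Let $f_t$ be the exponentially weighted average of the predictors, with square loss and learning rate $1/2$, updated on hosted rounds.
For every sequence of outcomes and every predictor \cite[Section 3.3]{cbl},
\[
\sum_t a_t\big[(f_t-y_t)^2-(q_t-y_t)^2\big]\le2\log N.
\]
The outputs associated with $h$ are determined before $y_t$ is drawn.
Taking expectations therefore gives $\E\cE\le B:=2\log N+25\eps^2T$.
Use \eqref{eq:rho} with $\alpha=\sqrt{B/T}$ and apply the first part of Lemma~\ref{lem:test}.
\end{proof}

\subsection{Public Evidence}

\thmpublic*
\begin{proof}
The constants in $\cH$ give $T^{-1/2}\le\eps_T\le1/2$.
The upper bound is Lemma~\ref{lem:learn} at scale $2\eps_T$.
For the lower bound we may assume that $\eps_T^2T/\log T$, and hence $T$, exceeds a large constant.
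Otherwise the bound is negative for small $c$.

\paragraph{Step 1: A tree with fixed anchors.}
Put $\eps=\eps_T/2$ and $n_0=\lceil\eps^2T\rceil\le\sfat_\eps$, and take $K=T$.
Partition $\cH$ into at most $(T+1)^2$ parts by the values $[h](x_+)$ and $[h](x_-)$.
By \eqref{eq:count}, one part has an $(\eps/2,T)$-tree whose depth $g$, after truncation if necessary, satisfies $cn_0/\log T\le g\le n_0$.
Let $\tilde h_\sigma$ be a member of that part realizing the path $\sigma\in\{0,1\}^g$.

Put $\mu=\min\{\theta,1-\theta\}/4$, $\lambda=\mu\kappa/4$, and $m_0=(h_0(x_+)+h_0(x_-))/2$.
Define
\[
h_\sigma=\theta+\mu(h_0-m_0)+\lambda\tilde h_\sigma.
\]
Since $0\le\theta-\mu m_0\le1-\mu-\lambda$, this is a convex combination of $h_0$, $\tilde h_\sigma$, and a constant in $[0,1]$.
So $h_\sigma\in\cH$.
Its values lie in $[\theta/2,(1+\theta)/2]$, and
\[
h_\sigma(x_+)\ge\theta+2\lambda,\qquad h_\sigma(x_-)\le\theta-\lambda.
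\]

\paragraph{Step 2: An exactly innocent tape.}
For a small constant $c_1$, put
\[
\beta=c_1\sqrt{g/T},\qquad\alpha=\beta/16,\qquad w_v=\frac{\beta}{\lambda(b_v^1-b_v^0)}.
\]
Since $\beta\le2c_1\eps$, we can ensure that $w_v\le\lambda/4$ and $\alpha\le\lambda/2$.
Since $T$ is large, $1/T\le\beta/8$.

Draw $\sigma$ uniformly.
The tape has $T$ entries, each its own stage, grouped into $g$ phases of at most $2T/g$ entries.
For an entry $i$ in phase $j$, put $v=\sigma_{<j}$ and let $G_i$ consist of $v$ and the earlier entries.
Set
\[
X_i=w_vx_v+(1-w_v)\big(u_ix_++(1-u_i)x_-\big),
\]
where $u_i\in[0,1]$ is a function of $G_i$ chosen so that $\E[h_\sigma(X_i)\mid G_i]=f=\theta-\alpha$.
Such a $u_i$ exists because this expectation is affine in $u_i$, is at least $\theta+2\lambda-w_v\ge f$ at $u_i=1$, and is at most $\theta-\lambda+w_v\le f$ at $u_i=0$.

The item $X_i$ and the earlier entries are functions of $G_i$.
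Conditionally on them, $Y_i$ therefore has mean $f$.
Thus $Q=Q_0$, and \eqref{eq:mimic} holds with $A=1$ for every $F$.

\paragraph{Step 3: Many items are harmful.}
The rounded values of $\tilde h_\sigma$ at $x_+$ and $x_-$ do not depend on $\sigma$.
Hence $h_\sigma(X_i)$ is the sum of a function of $G_i$, the term $\beta\sigma_j$, and a rounding error in $[0,1/T]$.
With $\pi_i=\Pr[\sigma_j=1\mid G_i]$, it follows that
\[
h_\sigma(X_i)\ge f+\beta(\sigma_j-\pi_i)-1/T.
\]
The right side is at least $\theta+\alpha$ when $\sigma_j=1$ and $\pi_i\le3/4$.

Now fix $\sigma_{<j}$.
Up to the end of phase $j$, each item is a function of the earlier entries.
Its harm probabilities under two extensions of $\sigma_{<j}$ differ by at most $1/T$ before phase $j$, and by at most $2\beta$ during it.
These probabilities are bounded away from $0$ and $1$.
By the chain rule, the relative entropy between the two laws of the first $i-1$ entries is at most
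\[
C\big(T\cdot T^{-2}+(T/g)\beta^2\big)=C(1/T+c_1^2)\le1/32.
\]
Convexity of relative entropy gives $I(\sigma_j;G_i)\le1/32$.
By \eqref{eq:bit}, each entry has $h_\sigma(X_i)\ge\theta+\alpha$ with probability at least $1/4$.

Lemma~\ref{lem:tape}, with $n=r=T$ and $k=1$, now gives $R_1(T)\ge c\sqrt{gT}-1\ge c\,\eps_TT/\sqrt{\log T}-1$.
\end{proof}

\subsection{Embargoed Evidence}

\thmembargo*
\begin{proof}
The platform reports $f_t$ in each round, and the regulator applies \eqref{eq:rho} without exemptions.
Nothing that happens within a block depends on that block's outcomes.
We may therefore use the filtration that reveals all of a block's items, reports, and decisions before its outcomes.
In this filtration the outcomes of a block are conditionally independent with means $h(x_t)$.

Apply Lemma~\ref{lem:static} with $\delta=4\eps$ and $K=\lceil1/\eps\rceil$ to the hosted items of block $b$.
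It gives a set $\mathcal C_b$ of at most $N$ vectors that covers $\cH$ on those items within $5\eps$, where $\log N\le C\,\fat_\eps\log^2(k/\eps)$.
The regulator convicts if $W>T^2$, where
\[
W=\prod_b\frac1{|\mathcal C_b|}\sum_{q\in\mathcal C_b}\exp\Big(\sum_{t\text{ hosted in }b}\big[(y_t-f_t)^2-(y_t-q_t)^2\big]\Big).
\]
Each bracket equals
\begin{equation}\label{eq:bracket}
\Delta_t^2-(h(x_t)-q_t)^2+2(q_t-f_t)\xi_t.
\end{equation}
Under truthful reports this is $-(q_t-f_t)^2+2(q_t-f_t)\xi_t$.
By Hoeffding's lemma its exponential has conditional mean at most $1$.
So $\E W\le1$, and conviction has probability at most $T^{-2}$.

Under arbitrary reports, keep in each block only a vector $q$ within $5\eps$ of $h$.
The coefficients $u_t=2(q_t-f_t)$ are predictable and satisfy $\sum u_t^2\le8\cE+200\eps^2T$.
By \eqref{eq:hoeff} and \eqref{eq:bracket}, with probability at least $1-T^{-2}$,
\[
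\log W\ge\cE/2-38\eps^2T-4\log T-\lceil T/k\rceil\log N.
\]
Lemma~\ref{lem:test} applies with $B=C(\eps^2T+\log T+(T/k)\log N)$.
\end{proof}

\proptight*
\begin{proof}
Put $r=\lceil T/(2k)\rceil$ and $\ell=\lfloor T/(2r)\rfloor\le k$.
Then $n=r\ell\in[T/4,T/2]$ and $(r-1)(k-1)\le T/2$.
An item is a pair $(v,u)$, where $u\in\mathbb F_2^d$ and $v$ is a sequence of fewer than $r$ vectors in $\mathbb F_2^d$.
For $\sigma\in(\mathbb F_2^d)^r$, let
\[
S_\sigma=\{(\sigma_{<j},u):j\le r,\ \langle\sigma_j,u\rangle=0\}.
\]
Let $\cH$ consist of the functions $b^0+(b^1-b^0)\mathbf 1_{S_\sigma}$ with $0\le b^0\le b^1\le1$.
This class satisfies Assumption~\ref{as:mix}.

Suppose that the sets $S_\sigma$ shatter $N$ items.
These all lie in one $S_\sigma$, so their first coordinates are prefixes of one sequence.
Choose an item with a longest prefix, of length $j-1$.
Among the sets that contain this item, the trace on the $N$ items is determined by $\sigma_j$.
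So $2^{N-1}\le2^d$, and the VC dimension is at most $d+1$.
If $\cH$ $\eps$-shatters $N>d$ items, Sauer's lemma and the positions of $b^0,b^1$ among the witnesses give $2^N\le(eN/(d+1))^{d+1}(N+1)^2$.
Hence $N\le Cd$.

Draw $\sigma$ uniformly, put $\alpha=c\sqrt{d/k}$, and let $h_\sigma=\theta-3\alpha+4\alpha\mathbf 1_{S_\sigma}$.
Stage $j$ of the tape has $\ell$ items $(\sigma_{<j},u_i)$ with independent uniform $u_i$.
Each has harm probability $\theta+\alpha$ with probability at least $1/2$.
Given these items and the earlier stages, $\sigma_j$ is uniform.
The stage therefore contributes to $dQ/dQ_0$ the factor
\[
\Lambda=2^{-d}\sum_{w\in\mathbb F_2^d}\prod_{i\le\ell}\big(1+(-1)^{\langle w,u_i\rangle}z_i\big),\qquad z_i=\frac{2\alpha(Y_i-f)}{f(1-f)}.
\]
Distinct parities are orthogonal.
So the conditional second moment of $\Lambda$ under $Q_0$ is at most $1+2^{-d}e^{C\alpha^2k}\le1+2^{-d/2}$, for small $c$.
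Thus $\chi^2(Q\,\|\,Q_0)\le(1+2^{-d/2})^r-1$.
When $d\ge C\log T$, this gives $\mathrm{TV}(Q,Q_0)\le1/(T^2+T)$, and Lemma~\ref{lem:tape} applies.
\end{proof}

\thmtri*
\begin{proof}
The upper bounds in (a) and (b) follow from Lemma~\ref{lem:learn} and Theorem~\ref{thm:embargo}, by letting first $T\to\infty$ and then $\eps\to0$.
For the lower bounds, fix $T$ and a rule with cap $F$.
We choose $K\ge2/\eps$ afterwards, as large as needed.

\paragraph{Case 1: $\sfat_\eps=\infty$.}
By \eqref{eq:count} with $m=1$, there are $(\eps/2,K)$-trees of every depth.
Color each node by its pair $(b_v^0,b_v^1)$.
Given integers $n_i\ge0$, one per color, a tree of depth $\sum_i n_i$ contains for some $i$ an embedded complete subtree of depth $n_i$ in color $i$.
This is trivial if some $n_i=0$.
Otherwise apply induction to both halves of the tree, with the root's $n_i$ lowered by one, and join the two subtrees at the root if both have its color.
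Hence for every $n$ there is a tree of depth $n$ with a single pair $(b^0,b^1)$.

Let $\tilde h_\sigma$ realize the path $\sigma$, and put
\[
\alpha=\frac{\eps\min\{\theta,1-\theta\}}{32},\qquad\lambda=\frac{4\alpha}{b^1-b^0},\qquad h_\sigma=\theta-3\alpha+\lambda(\tilde h_\sigma-b^0).
\]
Here $\lambda\le\min\{\theta,1-\theta\}/4$, so $0\le\theta-3\alpha-\lambda b^0\le1-\lambda$.
By Assumption~\ref{as:mix}, $h_\sigma\in\cH$.
For $X_i=x_{\sigma_{<i}}$,
\begin{equation}\label{eq:twolevel}
0\le h_\sigma(X_i)-(\theta-3\alpha+4\alpha\sigma_i)\le1/K.
\end{equation}

Draw $\sigma$ uniformly.
Given $\sigma_{<i}$, the likelihood of any collection of earlier outcomes varies over the extensions of $\sigma_{<i}$ by a factor of at most $(1+C/K)^n$.
So the conditional probability that $\sigma_i=1$ is within $Cn/K$ of $1/2$, and the conditional mean of $Y_i$ is within $Cn/K$ of $f$.
Take $n=r=\lfloor T/k\rfloor$, with one entry per stage.
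Coupling the two laws entry by entry gives $\mathrm{TV}(Q,Q_0)\le Cn^2/K\le1/(F+T)$ for large $K$.
By \eqref{eq:twolevel} and Lemma~\ref{lem:tape},
\[
R_k(T)\ge c\,\eps\lfloor T/k\rfloor-1.
\]
This is linear along any subsequence on which $k$ is bounded.

Against a command rule, take $n=T$ and let the authors post $X_1,\dots,X_T$ regardless of the decisions.
In round $t$, both values of $\sigma_t$ have conditional probability at least $1/4$ given the regulator's information.
By \eqref{eq:twolevel}, either decision has expected regret at least $\alpha/4$.
So $L_k(T)\ge\alpha T/4$.

\paragraph{Case 2: $\fat_\eps=\infty$.}
On $N$ shattered items there are $2^N$ rounded vectors at pairwise distance greater than $\eps$.
A cover of radius $\eps/2$ therefore has at least $2^N$ elements.
Letting $N\to\infty$ in Lemma~\ref{lem:static} gives $(\eps/2,K)$-cubes of every depth.
By the pigeonhole principle there is one of depth $T$ with a single pair $(b^0,b^1)$.

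Define $h_\sigma$ as in Case 1, draw $\sigma$ uniformly, and let the tape consist of the $T$ items in one stage.
Without the rounding errors in \eqref{eq:twolevel}, the outcomes would be independent with mean $f$.
Thus $\mathrm{TV}(Q,Q_0)\le T/K\le1/(F+T)$ for large $K$.
Lemma~\ref{lem:tape} gives $R_k(T)\ge c\,\eps T-1$ for every $k$.
\end{proof}

\subsection{Blends of Narratives}

\thmlinear*
\begin{proof}
We treat command rules first and then the two bounds on $\bar R_k$.

\paragraph{Command rules.}
Rounding the coordinates of $w$ gives a uniform cover of radius $\eps/2$, so $2^{\sfat_\eps}\le\lceil1/\eps\rceil^d$.
Lemma~\ref{lem:learn} with $\eps=T^{-1/2}$ gives the upper bound on $L_k$.

For the lower bound, choose $w_j=\theta\pm\alpha$ with independent fair signs, where $\alpha=c\sqrt{d/T}$.
The authors post each vertex $\lfloor T/d\rfloor$ times.
Flipping one sign changes the law of play by relative entropy at most $C\alpha^2T/d\le1/2$.
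By Pinsker's inequality each decision is wrong with probability at least $1/4$, so the regret is at least $c\alpha T$.

\paragraph{Upper bound.}
Let $r=\lceil T/k\rceil$.
If $r>d$, use the command rule.
Otherwise the platform discloses $\hat w\in[0,1]^d$ at the start, and the regulator applies \eqref{eq:rho} with $f_t=\langle\hat w,x_t\rangle$.

Let $G_t=I/T+\sum x_sx_s^\top$, summed over items hosted earlier in the current block.
Round $t$ is exempt if $x_t^\top G_t^{-1}x_t>1$.
Each exempt round at least doubles the determinant, which stays between $T^{-d}$ and $(T+1)^d$.
Hence $J\le Cdr\log T$.

For each block let $X$ be the matrix whose rows are the hosted items, and put
\[
\Pi=X(X^\top X+I/T)^{-1}X^\top,\qquad\Gamma=\Pi-\operatorname{diag}\Pi.
\]
We have $0\preceq\Pi\preceq I$ and $\operatorname{rank}\Pi\le d$, so $\|\Gamma\|\le1$ and $\|\Gamma\|_F^2\le d$.
In a hosted round that is not exempt, $\Pi_{tt}\le x_t^\top(G_t+x_tx_t^\top)^{-1}x_t\le1/2$.
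The regulator computes $Z=\sum_b(y-f)^\top\Gamma(y-f)$, where vectors and matrices refer to block $b$.
Since $y-f=\Delta+\xi$,
\[
Z=\sum_b\big(\Delta^\top\Gamma\Delta+2(\Gamma\Delta)^\top\xi+\xi^\top\Gamma\xi\big).
\]
We bound the three terms in the filtration used for Theorem~\ref{thm:embargo}.

For the last term we use the exponential form of the Hanson--Wright inequality \cite[proof of Theorem 6.2.1]{vershynin}.
If $\xi$ has independent centered coordinates in $[-1,1]$ and $\Gamma$ has zero diagonal, then $\E e^{s\xi^\top\Gamma\xi}\le e^{Cs^2\|\Gamma\|_F^2}$ for $|s|\le c/\|\Gamma\|$.
Apply this block by block with $s=\pm c/\sqrt{dr}$.
With probability at least $1-2T^{-2}$,
\[
\Big|\sum_b\xi^\top\Gamma\xi\Big|\le\tau:=C\sqrt{dr}\log T.
\]
The regulator convicts if $Z>\tau$.
A truthful platform is thus convicted with probability at most $2T^{-2}$.

For the other terms, $\Delta=X(w-\hat w)$ gives
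\[
\Delta^\top(I-\Pi)\Delta=\min_v\big(\|\Delta-Xv\|^2+\|v\|^2/T\big)\le d/T.
\]
Put $V_b=\sum_t(1-\Pi_{tt})\Delta_t^2$ and $V=\sum_bV_b\ge\cE/2$.
From $\Gamma=(I-\operatorname{diag}\Pi)-(I-\Pi)$ we obtain
\[
\Delta^\top\Gamma\Delta\ge V_b-d/T,\qquad\|\Gamma\Delta\|^2\le2V_b+2d/T.
\]
Apply \eqref{eq:hoeff} with $u=2\Gamma\Delta$, and use $dr\le T$.
With probability at least $1-3T^{-2}$, we have $Z\ge V/2-\tau-C\log T$.
Lemma~\ref{lem:test} therefore applies with $B=C\tau$.
Finally, $dr\le(dr)^{1/4}d^{3/2}\le(dr)^{1/4}\sqrt T$, so $J$ is within the claimed bound.

\paragraph{Lower bound.}
Now put $r=\min\{d,\lceil T/(2k)\rceil\}\ge m/2$ and $\ell=\lfloor T/(2dr)\rfloor\ge1$.
Let $q=\lceil\log(T^2+T)\rceil$.
For a small constant $c_1$, define $\beta$ by
\[
\beta^2\ell=c_1q^{-2}(dr)^{-1/2},
\]
and put $\alpha=\beta/8$.
Take $w_j=\theta+2\beta\sigma_j$ for $j\le d-2$, with independent fair bits $\sigma_j$.
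Take $w_{d-1}=\theta$ and $w_d=\theta-4\beta$.

The tape has $r$ stages.
At the start of a stage, let $\pi_j$ be the conditional probability that $\sigma_j=1$ given the earlier stages.
For each $j\le d-2$, the stage contains $\ell$ copies of
\[
\tfrac12e_j+(\tfrac12-u_j)e_{d-1}+u_je_d,\qquad u_j=\frac{\alpha+\beta\pi_j}{4\beta}\in[0,\tfrac12].
\]
This item has harm probability $f+\beta(\sigma_j-\pi_j)$.
The tape has length $n=(d-2)r\ell\in[T/12,T/2]$, and $(r-1)(k-1)\le T/2$.

The bits remain independent given the tape.
The information that it carries about each bit is at most $C\beta^2\ell r\le Cc_1\le1/32$, because $r\le d$.
By \eqref{eq:bit}, each entry has harm probability at least $f+\beta/4=\theta+\alpha$ with probability at least $1/4$.

It remains to check \eqref{eq:mimic}.
The density $dQ/dQ_0$ is a product of at most $dr$ factors, one for each stage and each $j$, of the form
\[
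\Lambda=\E_s\prod_{i\le\ell}(1+sz_i),\qquad z_i=\frac{\beta(Y_i-f)}{f(1-f)}.
\]
Here $s=\sigma_j-\pi_j\in[-1,1]$ has its conditional law at the start of the stage, so $\E_s s=0$.
Put $S=\sum z_i$ and $\nu=C\beta\sqrt\ell$, with $C$ chosen so that $|z_i|\le\nu/\sqrt\ell$.
For small $c_1$ we have $q\nu\le1$.
The inequalities $e^{x-x^2}\le1+x\le e^x$ for $|x|\le1/2$, together with $\E_s s=0$, give
\[
1-\nu^2\le\Lambda\le\min\{e^{|S|},\,1+S^2e^{|S|}\}.
\]
Under $Q_0$, conditionally on the preceding entries, $\Lambda$ has mean $1$ and $S/\nu$ is sub-Gaussian with parameter $1$.
Expanding $x^q$ to second order around $1$ gives, under the same conditioning,
\[
\E_{Q_0}\Lambda^q\le1+q^2\,\E_{Q_0}\big[(\nu^4+S^4)e^{q|S|}\big]\le1+Cq^2\nu^4.
\]
Hence $\E_{Q_0}(dQ/dQ_0)^q\le\exp(Cq^2\nu^4dr)\le e$.
For $0\le\varphi\le T^2+T$, H\"older's inequality yields
\[
\E_Q\varphi\le e\,(T^2+T)^{1/q}(\E_{Q_0}\varphi)^{1-1/q}\le e^2(\E_{Q_0}\varphi+1).
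\]
Lemma~\ref{lem:tape} now gives $\bar R_k(T)\ge c\beta T-1\ge c(dm)^{1/4}\sqrt T/\log T-1$.
\end{proof}

\end{document}
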